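\documentclass[onecolumn,showpacs,amsmath,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\prf}{\smallskip\noindent\emph{Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Model-independent loss of reliability on sparse networks of weakly pulse-coupled neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether neurons that respond reliably to frozen white noise remain
reliable in a sparse balanced network with $K$ connections per neuron,
coupling strength $g$ and continuous delayed pulses. No equation is specified
for the neuron. We assume that it fires at a positive and bounded rate,
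forgets its initial state at a uniform exponential rate, and depends H\"older
continuously, in the mean, on its input. We prove that the infinite network is
unreliable for $(\log K)^A/K\le g\le J_0/\sqrt K$, where $A$ and $J_0$ do not
depend on $K$. After a small fraction of the neurons is reset, the mismatch
between two trials stays above $Kg^2$, up to logarithmic factors, for all
time. On random regular networks it does so for a time exponential in the
number of neurons. If the dependence on the input is Lipschitz, this order is
exact in the infinite network, and the mismatch falls below every power of $K$
when $g=K^{-\beta}$ with $\beta>1$. For all such neurons the transition thus
lies at $g=K^{-1+o(1)}$. They include super- and sub-threshold quadratic
integrate-and-fire neurons and leaky integrate-and-fire neurons reflected at
the reset potential, each with a refractory period.
\end{abstract}

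\pacs{05.45.Xt, 02.50.Ey, 05.10.Gg, 87.18.Sn}

\maketitle

A fluctuating input can erase the initial condition of a nonlinear element.
Cortical neurons repeat their spike times when a noisy current is replayed
\cite{mainen}, and phase reduction explains the effect for single limit-cycle
oscillators \cite{single}. A network can use spike times as a code only to the
extent that this reliability survives recurrent coupling. Teramae and Fukai
\cite{tf07} closed the linearized phase equations of a balanced network by an
approximation. They predicted a transition, independent of the type of
oscillator, where the variance of the recurrent input reaches that of the
external input, that is, at $g\sim K^{-1/2}$. They also called for a theory
covering sub-threshold neurons, which have no limit cycle, and set aside the
leaky integrate-and-fire model because of its reset. Their later mean-field
calculation for phase oscillators gave instead a nonzero jitter at every
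nonzero variance \cite{tf08}. Other results are also tied to particular
models. Acyclic networks of phase oscillators have no positive Lyapunov
exponent \cite{lin}, while simulations of driven balanced theta neurons show
both signs \cite{lajoie}. In the mean-field theory of balanced binary units a
discrepancy grows at a rate proportional to its square root \cite{vreeswijk}.
Cascades of extra spikes have been inferred from cortical recordings
\cite{london}, and sensitivity to single spikes and exponentially long
transients have been observed in integrate-and-fire networks \cite{stable}.
Here we treat the neuron as a black box and prove that, in a weakly coupled
sparse network with delayed pulses, such a cascade follows from the
reliability of the single neuron, a mild continuity property, and the fact that
spike counts are integers. To our knowledge no theorem of this generality was
known. For neurons with Lipschitz response the transition is indeed
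independent of the neuron, up to logarithmic factors, but it lies at
$g\sim K^{-1}$. The ratio of the two variances sets the size of the mismatch
above it.

We measure time in units of the synaptic delay and currents in units of the
noise amplitude. A \emph{neuron} is a measurable rule that assigns to an
initial state $x$, in any measurable space, and to a continuous integrated
input $X$, a state $x(t)$ and the number $n(t)$ of spikes in $(0,t]$. Both
depend only on the input up to time $t$. Restarting from $x(s)$ with the input
increments after $s$ reproduces the later states and spikes. Let $W$ be a
standard Brownian motion. We write $n^{x,h}$ for the count under
$dX=dW+h\,dt$ with a deterministic current $h$, put $n^x=n^{x,0}$, and denote
by $\|h\|$ the $L^2$ norm on the time interval considered. We assume that, for
some $C,\gamma>0$ and all $x,x',h,t$:
\begin{itemize}
\item[(H1)] $n(1)\le C$ for every input, and the firing rate
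$r=\lim_{t\to\infty}\E n^x(t)/t$ is positive.
\item[(H2)] There is an integer random variable $B=B(x,x')$ with
$\E|n^x(t)-n^{x'}(t)-B|\le Ce^{-\gamma t}$.
\item[(H3)] $\E|n^{x,h}(t)-n^x(t)|\le Ce^{Ct}\|h\|^\gamma$.
\end{itemize}
Condition (H2) expresses reliability of the isolated neuron: two trials settle
on the same spike train, one having fired $B$ more spikes on the way. For upper
bounds we use a Lipschitz form of (H3),
\begin{itemize}
\item[(H3$'$)] $\E|n^{x,h}(t)-n^{x,h'}(t)|\le C(1+t)\|h-h'\|$ for all $h,h'$.
\end{itemize}

A network of $N$ such neurons with independent Brownian inputs $W_i$ is
defined by
\begin{equation}
 dX_i=dW_i+\eta_i\,dt,\qquad \eta_i=\sum_j g_{ij}y_j,\qquad
 y_j(t)=\int\alpha(t-\tau)\,dn_j(\tau).
 \label{eq:net}
\end{equation}
The pulse $\alpha$ is Lipschitz, vanishes for $t\le1$, has integral one, and
satisfies $|\alpha|+|\alpha'|\le Ce^{-\gamma t}$. A delayed alpha function is
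an example. We consider two ensembles with $K\ge1$ fixed as $N\to\infty$. In
the \emph{excitatory-inhibitory ensemble} of Ref.~\cite{tf07}, the ratio
$N_E/N_I$ is fixed and each connection is present independently with
probability $K/N$. Its weight is $g$ if the source is excitatory and
$-gN_E/N_I$ if it is inhibitory. In the \emph{regular ensemble}, $K$ is even
and the matrix $G=(g_{ij})$ is $g(P^+-P^-)$, where $P^+$ and $P^-$ are
independent sums of $K/2$ independent uniform permutation matrices. Put
\[
 J=g\sqrt K,\qquad L=\log(1/J).
\]
Up to a constant, $J^2$ is the ratio of recurrent to external variance used in
Ref.~\cite{tf07}.

Two trials share the network and the inputs $W_i$; tildes mark the second
trial. Both start at an integer time before $-L^2$ from the same independent,
identically distributed states. At time $0$ each neuron, independently with
probability $\rho\in[J^2,1/2]$, is reset to a state $x_1$ in the first trial
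and $x_2$ in the second. These are any two fixed states with
$\E B(x_1,x_2)\notin\Z$, and Lemma 1 shows that such states exist. We measure
the mismatch of the filtered spike trains by
\begin{equation}
 m_N(t)=\frac{1}{NL^2}\sum_i\int_t^{t+L^2}(y_i-\tilde y_i)^2\,d\tau .
 \label{eq:m}
\end{equation}
In the excitatory-inhibitory ensemble we write
$m(t)=\lim_{N\to\infty}\E m_N(t)$. Unless stated otherwise, constants depend
only on the neuron, $\alpha$, $N_E/N_I$, $x_1$ and $x_2$. The positive
constants $C,c,\gamma$ may change from line to line.

\stm{Theorem 1.} \emph{Assume (H1)--(H3). There are $A$ and $J_0>0$ such that
the following holds whenever $J\le J_0$ and $Kg\ge L^A$.}

\emph{(a) In the excitatory-inhibitory ensemble, $m(t)\ge J^2L^{-2A}$ for all
$t\ge0$.}

\emph{(b) In the regular ensemble there is $c_0>0$, depending also on $K$ and
$g$, such that with probability tending to one as $N\to\infty$,
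$m_N(t)\ge J^2L^{-2A}$ for all $0\le t\le e^{c_0N}$.}

\stm{Theorem 2.} \emph{Assume (H1), (H2) and (H3$'$). In the
excitatory-inhibitory ensemble, for $J\le J_0$,}
\[
 \limsup_{t\to\infty}m(t)\le C\min\left\{J^2L^4,\ \exp\left(-c/\sqrt{Kg}\right)\right\}.
\]

The conditions of Theorem 1 hold for every fixed $J\in(0,J_0]$ once $K$ is
large. More generally, for large $K$ they hold throughout
$(\log K)^A/K\le g\le J_0/\sqrt K$. With $g=K^{-\beta}$ and $K\to\infty$, the
two theorems give our main formula for the long-time mismatch of every neuron
satisfying (H1), (H2) and (H3$'$):
\begin{equation}
 m=K^{1-2\beta+o(1)}\quad(1/2<\beta<1),\qquad
 m\le C\exp\left(-cK^{(\beta-1)/2}\right)\quad(\beta>1).
 \label{eq:main}
\end{equation}

We begin the proof with a phase reduction that needs no limit cycle. Fix a
state $x_*$ and put $u(x)=\E B(x,x_*)$. By (H2), $u$ is bounded and
\begin{equation}
 \E n^x(t)=\E n^{x_*}(t)+u(x)+O(e^{-\gamma t}).
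 \label{eq:u}
\end{equation}
Define the phase by $\Theta(t)=n(t)+u(x(t))$. This is a version of the
mean-return-time phase of stochastic oscillators \cite{mrt}. Its increments
over unit times are bounded, and its value modulo one is a function of the
state. Let $\FF_t$ denote the history up to time $t$. We use two standard
consequences of the Cameron--Martin formula. If $0\le\Xi\le1$ is a functional
of the input and $W^h=W+\int h$, then
\begin{equation}
 |\E\Xi(W^h)-\E\Xi(W^{h'})|\le\|h-h'\|,\qquad
 \E\Xi(W^h)\le2\sqrt{\E\Xi(W)}\quad\text{if }\|h\|\le1 .
 \label{eq:cm}
\end{equation}

\stm{Lemma 1.} \emph{(a) The process $\Theta^x(t)-rt$ is a martingale. The
difference $\Theta^x(t)-\Theta^{x'}(t)$ equals $\E[B|\FF_t]$ and is within
$Ce^{-\gamma t}$ of $B$ in mean square. The function $u$ is not constant
modulo one.}

\emph{(b) If $\|h\|,\|h'\|\le1$, then
$\E\,\dist(\Theta^{x,h}(t)-\Theta^{x',h'}(t),\Z)\le
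C(e^{-\gamma t}+\|h-h'\|^\gamma)$.}

\emph{(c) Suppose two copies of the neuron have arbitrary states and earlier
spikes at time $0$, and both receive $W^h$ on $[0,t]$ with $\|h\|\le1$. Then
their outputs satisfy $\E\sup_{[t,t+1]}|y-y'|\le Ce^{-\gamma t}$.}

\prf (a) Restarting at time $t$, Eq.~(\ref{eq:u}) gives
\begin{equation}
 \Theta(t)=\E[n(t+\ell)|\FF_t]-\E n^{x_*}(\ell)+O(e^{-\gamma\ell})
 \label{eq:pred}
\end{equation}
whenever no current is applied after $t$. Letting $\ell\to\infty$ proves
$\Theta^x(t)-\Theta^{x'}(t)=\E[B|\FF_t]$. Hence $\E\Theta^x(t)-u(x)$ does not
depend on $x$. It is additive and locally bounded in $t$, so it equals $rt$,
which gives the martingale property. Next,
$\E|B-\E[B|\FF_t]|\le2\E|B-n^x(t)+n^{x'}(t)|\le Ce^{-\gamma t}$. The unit
increments of $\E[B|\FF_t]$ are bounded, so they decay exponentially in mean
square too, and we may sum them. Finally, a martingale of the Brownian
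filtration has a continuous version. If $u$ were constant modulo one,
$\Theta^x$ would take values in a translate of $\Z$ and hence be constant,
contradicting $r>0$.

(b) For $h=h'$ use (a) and the second bound in Eq.~(\ref{eq:cm}). For $x=x'$,
extend the currents by zero after $t$ and use Eq.~(\ref{eq:pred}) with
$\ell=t$, followed by (H3) and Eq.~(\ref{eq:cm}). Together these give the bound
$C(e^{-\gamma t}+e^{Ct}\|h-h'\|^\gamma)$, uniformly in the initial states. If
$\|h-h'\|<1$, apply this bound to the final interval of length
$\min\{t,c\log(1/\|h-h'\|)\}$ with $c$ small. Otherwise the claim is trivial.

(c) Since $\int\alpha'=0$, we have
$y(t)-y'(t)=\int\alpha'(t-\tau)[n(\tau)-n'(\tau)-B]\,d\tau$. For $h=0$ use
(H2) for $\tau\ge0$ and (H1) for $\tau<0$. For general $h$ apply
Eq.~(\ref{eq:cm}). \done

We next show that the spike count responds to injected charge. The mean count
need not do so, since a phase response curve may have mean zero. We therefore
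weight the count by a polynomial of the input. We write $W(k)=\int k\,dW$ and
use colons for Wick products \cite{janson}.

\stm{Lemma 2.} \emph{For every large integer $R$, with $T=7R$, there is a
functional $H$ of $W$ on $[0,T]$ with the following properties. It lies in a
Wiener chaos whose order does not depend on $R$, and $\E H^2\le R^C$. For
every $x$, the first two derivatives of $\Psi(h)=\E[H\,\Theta^{x,h}(T)]$ are
bounded by $R^C$ on $L^2[0,T]$, and}
\begin{equation}
 \|\nabla\Psi(0)-1\|_{L^2[3R,4R]}\le R^Ce^{-\gamma R}.
 \label{eq:probe}
\end{equation}

\prf Let $\Xi$ be a centered square-integrable functional of the increments of
a two-sided $W$ on $[t_1,t_2]$. Start the neuron at time $t_1-\ell$. By Lemma
1(a), $\E[\Theta(t)\Xi]$ is the same for all $t\ge t_2$. Changing the initial
state changes it by
$\E[(B-\E[B|\FF_{t_1}])\Xi]=O(e^{-\gamma\ell}\|\Xi\|_2)$. Starting earlier
amounts to using a random initial state. Hence
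\begin{equation}
 \E[\Theta(t)\Xi]=\CC(\Xi)+O(e^{-\gamma\ell}\|\Xi\|_2),
 \label{eq:C}
\end{equation}
where $\CC$ is linear, invariant under time shifts, and continuous on the
functionals of any fixed interval. Let $\Xi_1$ and $\Xi_2$ be centered
functionals of two intervals a distance $\ell$ apart. Conditioning at the end
of the earlier interval and using Eq.~(\ref{eq:C}), we get
\begin{equation}
 |\CC(\Xi_1\Xi_2)|\le Ce^{-\gamma\ell}\|\Xi_1\|_2\|\Xi_2\|_2 .
 \label{eq:cluster}
\end{equation}

We claim that $\CC\ne0$. Put $M(t)=\Theta^x(t)-rt$ and $\Xi=M(s+1)-M(s)$.
Lemma 1(a) gives $\CC(\Xi)=\E\Xi^2+O(e^{-\gamma s})$. If $\CC=0$, then $M$
converges in mean square, and we can fix $s$ with $\E|M(t)-M(s)|\le1/20$ for
all $t\ge s$. Then
\[
 \E\left[e^{-2\pi iM(s)}e^{2\pi iu(x(t))}\right]
 =e^{2\pi irt}\,\E e^{2\pi i(M(t)-M(s))}
\]
stays within $1/3$ of $e^{2\pi irt}$, and has no limit because $r>0$. By Lemma
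1(b), however, $\E e^{2\pi iu(x(t))}$ varies by only $O(e^{-\gamma t})$ with
the initial state. By the Markov property it converges, uniformly in that
state. So the left side converges, a contradiction.

Wick powers span the centered functionals. Thus
$\CC(\wick{W(\phi)^{q+1}})\ne0$ for some $q\ge0$ and some compactly supported
$\phi$. Let $H_0=\wick{W(\phi)^q}$, and define a locally square-integrable
function $\chi$ by $\int\chi k=\CC(\wick{H_0W(k)})$. It is not zero, because
$\int\chi\phi\ne0$. If $q=0$, shift invariance makes $\chi$ a constant, and we
take $H=1/\chi$. If $q\ge1$, Eq.~(\ref{eq:cluster}) gives
$\|\chi\|_{L^2[t,t+1]}\le Ce^{-\gamma|t|}$. The Fourier transform of $\chi$ is
then analytic, so $\chi$ has a first nonzero moment $\int t^l\chi(t)\,dt$.
Consequently $\mu=\int b^l\chi(t-b)\,db$ is nonzero and independent of $t$. We
take
\[
 H=\mu^{-1}\int_{2R}^{5R}b^lH_b\,db,
\]
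where $H_b$ is $H_0$ shifted by $b$. For large $R$ it depends only on the
input in $[R,6R]$.

The Cameron--Martin formula reads
$\Psi(h+k)=\sum_{p\ge0}\E[\Theta^{x,h}(T)\wick{HW(k)^p}]/p!$. Since
$|\Theta(T)|\le CT$, it gives the bounds on the derivatives. For $k$ supported
in $[3R,4R]$, Eq.~(\ref{eq:C}) and the choice of $H$ show that the linear term
at $h=0$ is $\int k+O(R^Ce^{-\gamma R}\|k\|)$. \done

We now follow a difference between the trials across one synapse. Set
\[
 R=\lceil A_0L\rceil,\qquad T=7R,\qquad a=T^{-2},\qquad\varepsilon=\sqrt J .
\]
We call a quantity \emph{negligible} if it is $O(R^Ce^{-\gamma R})$ with
$C,\gamma$ independent of $A_0$. We choose $A_0$ large, and afterwards $J_0$
small, so that the finitely many negligible bounds below are at most $J^{10}$.
Note that $e^{-L^2}$ is negligible.

Put $U_j=\Theta_j-\tilde\Theta_j$. We say that neuron $j$ \emph{slips} at the
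integer time $s\ge0$ if $|U_j(s+1)-U_j(s)|>a$, where $U_j(0)$ is taken after
the reset. Consider a window $[w,w+T]$ with $w$ an integer, and let $\PP_w$
denote probability given the network and $\FF_w$. A neuron is
\emph{tree-like} if the directed paths of length at most $2T$ ending at it all
start at different neurons. Neuron $i$ is \emph{good} for the window if it is
tree-like, has at most $2K$ inputs, and satisfies
\begin{equation}
 \PP_w(\|\eta_i\|+\|\tilde\eta_i\|>\varepsilon)\le e^{-L^2},
 \label{eq:good}
\end{equation}
with norms taken over the window. Because of the delay, influence crosses at
most one connection per unit time. Hence, under $\PP_w$ and within the window,
the neurons presynaptic to a tree-like $i$ are independent of each other, of
$W_i$, and of whether $i$ is reset.

\stm{Lemma 3.} \emph{Let $s=w+3R\ge0$ and $p_j=\PP_w(j\text{ slips at }s)$.}

\emph{(a) If $j$ is good, then
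$\E_w\int_s^{s+R}(y_j-\tilde y_j)^2\ge cR^{-5}(p_j-J^9)$.}

\emph{(b) Let $i$ be good, let $S$ be the set of its good presynaptic neurons,
and let $v=\sum_{j\in S}g_{ij}^2p_j$. If $v\ge\max\{g^2,J^5\}$, then, for a
constant $A_1\ge0$,}
\begin{equation}
 \PP_w(i\text{ slips at some time in }(s,w+T))\ge L^{-A_1}\sqrt v .
 \label{eq:sqrt}
\end{equation}

\prf We shift time so that $w=0$ and drop the subscript. If the reset is still
to come, it occurs no later than $s$. In (b) we then condition on $i$ not
being reset, which costs at most a factor two.

First, a slip carries charge. For a good $j$ put
\[
 d_j=U_j(s+1)-U_j(s),\qquad
 \sigma_j=\mathrm{sign}(d_j)\,1_{\{|d_j|>a\}},\qquad
 f_j=\sigma_j-\E[\sigma_j|\FF_s].
\]
By the delay, $f_j$ is a function of $\FF_s$ and of the increments of $W_j$ on
$[s,s+1]$. It satisfies $|f_j|\le2$, $\E|f_j|\le2p_j$ and $\E f_j^2\le p_j$.
The currents $\eta_j,\tilde\eta_j$ are independent of $W_j$, so we may
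condition on them. Outside an event of negligible probability their norms are
at most $\varepsilon$. In that case Lemma 1(a) and Eq.~(\ref{eq:cm}) give
$|\E[d_j|\FF_s]|\le C\varepsilon$. Hence, up to a negligible error,
\[
 \E f_jd_j=\E\left[\sigma_j(d_j-\E[d_j|\FF_s])\right]\ge(a-C\varepsilon)p_j .
\]
The charge emitted up to time $s+R$ is
$\int_{-\infty}^{s+R}y_j=\int\alpha(s+R-\tau)n_j(\tau)\,d\tau$. Given
$\FF_{s+1}$ and currents of norm at most $\varepsilon$,
Eqs.~(\ref{eq:u}) and (\ref{eq:cm}) show that its mean is $\Theta_j(s+1)$ plus
a deterministic constant, with error $O(T\varepsilon+e^{-\gamma R})$. The same
holds in the second trial. As $f_j$ is orthogonal to $\FF_s$-measurable
variables, we obtain
\begin{equation}
 \E\left[f_j\int_s^{s+R}(y_j-\tilde y_j)\right]\ge\tfrac34ap_j-J^{10}.
 \label{eq:charge}
\end{equation}
The Cauchy--Schwarz inequality now gives (a).

Second, this charge is localized in time. Replace the increments of $W_j$ on
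$[s,s+1]$ by independent copies for all $j\in S$, in both trials, and mark the
resulting system by primes. Each $f_j$ has mean zero given the whole primed
system. The currents into $j$ are unchanged, so Lemma 1(c) and
Eq.~(\ref{eq:good}) give
\begin{equation}
 y_j(t)=y_j'(t)\quad(t\le s+1),\qquad
 \E|y_j(t)-y_j'(t)|\le Ce^{-\gamma R}\quad(s+R\le t\le T),
 \label{eq:local}
\end{equation}
and likewise in the second trial. Therefore
$\E f_jy_j(t)=\E f_j[y_j(t)-y'_j(t)]$ is negligible outside $[s,s+R]$. Also
$U_i(s+1)=U_i'(s+1)$.

Third, neuron $i$ responds to the charge. Apply Lemma 2 to its input $W_i$, so
that $\E[H\Theta_i(T)f_j]=\E[\Psi(\eta_i)f_j]$. Write
$\eta_i=\eta^{(j)}+g_{ij}y_j$, where $\eta^{(j)}$ is independent of
$(f_j,y_j)$. The bounds on the derivatives give
\[
 \left|\Psi(\eta_i)-\Psi(\eta^{(j)})-g_{ij}\langle\nabla\Psi(0),y_j\rangle\right|
 \le|g_{ij}|R^C\min\{1,\|\eta^{(j)}\|+g\}.
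\]
The minimum is independent of $f_j$ and has mean at most $C\varepsilon$, by
Eq.~(\ref{eq:good}) and $g\le J$. Moreover $\E[\Psi(\eta^{(j)})f_j]=0$. With
Eqs.~(\ref{eq:probe}) and (\ref{eq:local}) this yields
\[
 \E[H\Theta_i(T)f_j]=g_{ij}\left\{\E\Big[f_j\int_s^{s+R}y_j\Big]
 +O(R^C\varepsilon p_j+J^{10})\right\}.
\]
Put $\Delta=U_i(T)-U_i(s+1)$ and $\zeta=\sum_{j\in S}g_{ij}f_j$. We subtract
the same formula for the second trial, and use Eq.~(\ref{eq:charge}) and
$\E[HU'_i(s+1)f_j]=0$. Since $\sum_jg_{ij}^2\le CJ^2$, the result is
\begin{equation}
 \E[H\zeta\Delta]\ge\tfrac12av-J^{10}.
 \label{eq:resp}
\end{equation}

Fourth, the response cannot be carried by small phase shifts, because the
phase modulo one is forgotten. The difference $\eta_i-\eta_i'$ is a sum of
independent centered terms. By Eq.~(\ref{eq:local}), the mean of its squared
norm on $[T-R,T]$ is negligible. We apply Lemma 1(b) on that interval, in each
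trial, given the currents and the states at time $T-R$. It shows that
$\E\,\dist(\Delta-\Delta',\Z)$ is negligible. Let $\psi$ be the triangular
wave of period one with $\psi(z)=z$ for $|z|\le1/4$. Then
$\E[H\zeta\psi(\Delta')]=0$, since $H$ and $\Delta'$ belong to the primed
system. Also $\E(H\zeta)^2=\E H^2\,\E\zeta^2\le R^C$. Thus
$\E[H\zeta\psi(\Delta)]$ is negligible. Subtracting it from
Eq.~(\ref{eq:resp}) and using $|\Delta|\le CT$, we find
\[
 \tfrac12av-2J^{10}\le CT\,\E\left[|H\zeta|\,1_{\{|\Delta|>1/4\}}\right].
\]
The sum $\zeta$ has independent centered terms bounded by $Cg$, and variance at
most $v$. By Bernstein's inequality, $|\zeta|\le CL^2(\sqrt v+g)$ outside an
event of probability $e^{-L^2}$. By hypercontractivity \cite{janson},
$|H|\le L^C$ outside another such event. These events contribute negligibly,
so
\[
 \tfrac12av-3J^{10}\le L^C(\sqrt v+g)\,\PP(|\Delta|>1/4).
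\]
Since $Ta<1/4$, the event $|\Delta|>1/4$ forces a slip at one of the times
$s+1,\dots,T-1$. The assumption on $v$ now gives Eq.~(\ref{eq:sqrt}). \done

To prove Theorem 1 we average Eq.~(\ref{eq:sqrt}) over the network. Set
$A=2A_1+8$ and $p_*=J^2L^{-A}$. The assumption $Kg\ge L^A$ gives
$Kp_*\ge L^A$. Suppose that a good neuron $i$ has
$\sum_{j\in S}p_j\ge Kp_*/4$. Then $v\ge cJ^2p_*\ge\max\{g^2,J^5\}$, and
\begin{equation}
 \PP_w(i\text{ slips at some time in }(s,w+T))\ge cL^4p_*\ge4Tp_* .
 \label{eq:gain}
\end{equation}
The first slips come from the reset. Take a neuron that is good for the window
with $w=-1$. If it is reset, $\dist(U(0),\Z)$ is a positive constant, whereas
$\E\,\dist(U(R),\Z)\le C(e^{-\gamma R}+\varepsilon^\gamma)$ by Lemma 1(b).
Hence
\begin{equation}
 \PP_{-1}(\text{the neuron slips at some time in }[0,R))\ge\rho/2\ge4Tp_* .
 \label{eq:start}
\end{equation}

Consider first the excitatory-inhibitory ensemble. As $N\to\infty$, the
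incoming neighborhood of a neuron, to any fixed depth, converges in total
variation to a tree in which each neuron has a Poisson number of inputs of
mean $K$. By the delay, $m(t)$ exists and can be computed at the root of this
tree. There the activity of a neuron is independent of its own type. The
balance condition then makes $\eta(t)$ a centered compound Poisson sum, with
terms bounded by $Cg\le CJ$ and variance at most $CJ^2$. Its $p$th moment is at
most $(CpJ)^p$. By Minkowski's inequality, on any interval of length $\ell$,
\begin{equation}
 \PP(\|\eta\|>\lambda)\le C\exp\left(-c\lambda/(J\sqrt\ell)\right).
 \label{eq:tail}
\end{equation}
We take $\lambda=\varepsilon/2$ and $\ell=T$, and apply Markov's inequality to
the conditional probability in Eq.~(\ref{eq:good}). Since also $K\ge J^{-2}$,
a neuron fails to be good with probability at most $J^{5/2}$.

Let $p(s)$ be the probability that the root slips at $s$. By
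Eq.~(\ref{eq:start}), $p(s_0)\ge p_*$ for some $s_0\in[0,R)$. Suppose that
$p(s)\ge p_*$, and take $w=s-3R$. Then $\sum_{j\in S}p_j$ is a compound Poisson
sum with terms in $[0,1]$ and mean at least $Kp_*/2\ge L^A/2$. By Chebyshev's
inequality, with probability at least $1/2$ this sum is at least $Kp_*/4$ and
the root is good. Equation (\ref{eq:gain}) then gives $p(s')\ge p_*$ for some
$s'\in(s,s+T)$. By induction, every interval $[t,t+L^2]$ with $t\ge0$ contains
an interval $[s,s+R]$ with $p(s)\ge p_*$. Lemma 3(a) gives
$m(t)\ge cR^{-5}L^{-2}p_*\ge J^2L^{-2A}$, which proves Theorem 1(a).

For the regular ensemble we use a consequence of the theorem of Bordenave and
Collins \cite{bc}. On vectors of zero sum, a sum of $d\ge2$ independent uniform
permutation matrices has norm $2\sqrt{d-1}+o(1)$ in probability. Thus, with
probability tending to one, both $P^\pm$ have norm at most $2\sqrt K$ on such
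vectors, and all but $o(N)$ neurons are tree-like. We fix such a network. Then
$\|G\|\le4J$, and $G$ annihilates constant vectors.

Most neurons are good, whatever the past. To see this, let $\E$ now denote
expectation given $\FF_{w-R}$. Let $\bar y$ be the mean output of an isolated
neuron started from $x_*$ at time $w-R$, and subject to the random reset if
that is still to come. For tree-like $j$ and $t\in[w,w+T]$,
Eq.~(\ref{eq:cm}) and Lemma 1(c) give
\[
 |\E y_j(t)-\bar y(t)|\le C\,\E\|\eta_j\|_{L^2[w-R,w+T]}+Ce^{-\gamma R}.
\]
Here a common reset only freezes $n-n'$, so the proof of Lemma 1(c) still
applies. The outputs are bounded, so $\sum_j\eta_j(t)^2\le CJ^2N$ always. Hence
$\sum_j(\E y_j(t)-\bar y(t))^2\le CJ^2TN$ for large $N$. Applying $G$ again
gives $\sum_i\|\E\eta_i\|^2\le CJ^4T^2N$ on the window, and likewise in the
second trial. So all but a fraction $CJ^3T^2$ of the neurons have
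$\|\E\eta_i\|,\|\E\tilde\eta_i\|\le\varepsilon/4$. For tree-like $i$, the
fluctuation $\eta_i-\E\eta_i$ is a sum of independent centered terms and obeys
Eq.~(\ref{eq:tail}). By Markov's inequality, the expected fraction of neurons
that are not good is at most $J^{5/2}/2$.

We now pass from expectations to a single run. For each window consider the
fraction of good neurons, given $\FF_{w-R}$. Consider also, given $\FF_w$, the
fraction $\pi(s')$ of neurons slipping at each time $s'$ of the window, and the
network average of the integral in Lemma 3(a). Changing the future input and
the reset choice of one neuron changes each of these by at most $C_1/N$, where
$C_1$ depends on $K$ and $T$ but not on $N$. By McDiarmid's inequality
\cite{mcd}, each is within $J^3$ of its conditional mean except with
probability $2e^{-3c_0N}$, for some $c_0>0$. With probability tending to one
this holds simultaneously for all windows with $-3R\le w\le2e^{c_0N}$.

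On that event, Eq.~(\ref{eq:start}) gives $\pi(s_0)\ge p_*$ for some
$s_0\in[0,R)$. Suppose that $\pi(s)\ge p_*$, and take $w=s-3R$. The vector with
entries $p_j1_{\{j\text{ good}\}}$ has mean $\bar p\ge p_*/2$. Its image under
$P^++P^-$ differs from the constant $K\bar p$ by a vector of squared norm at
most $16KN\bar p$. So the image is at least $Kp_*/4$ at all but a fraction
$64/(K\bar p)\le128L^{-A}$ of the neurons. Equation (\ref{eq:gain}) therefore
applies to at least half of them, and $\pi(s')\ge2p_*-J^3\ge p_*$ for some
$s'\in(s,s+T)$. Induction and Lemma 3(a) prove Theorem 1(b) as before.

For Theorem 2 we return to the tree. For integer $t$ put
$D(t)=\E\sup_{[t,t+1]}|y-\tilde y|$, and let $D=\limsup D(t)$, so that
$\limsup m(t)\le CD$. Let $\ell$ be a positive integer. On $[t-\ell,t]$ we
compare both trials of the root with a third copy, which has the past of the
second trial and the current of the first. Lemma 1(c) and (H3$'$) give
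\[
 D(t)\le Ce^{-\gamma\ell}+C\,\PP(\|\eta\|>1)+C\ell\,\E\|\eta-\tilde\eta\| .
\]
The difference $\eta-\tilde\eta$ is a centered compound Poisson sum. Its
variance bounds the last expectation asymptotically by $CJ\sqrt{\ell D}$, and
the triangle inequality bounds it by $CKg\ell D$. With Eq.~(\ref{eq:tail}),
\[
 D\le Ce^{-\gamma\ell}+Ce^{-c/(J\sqrt\ell)}+C\ell^2\min\{J\sqrt D,\,KgD\}.
\]
The choice $\ell=R$ gives $D\le CJ^2L^4$. If $Kg$ is small, the choice
$\ell=\lfloor c/\sqrt{Kg}\rfloor$ makes the last term at most $D/2$. Since
$J\le Kg$, it gives $D\le C\exp(-c/\sqrt{Kg})$. If $Kg$ is not small, this
bound is trivial. Theorem 2 follows.

We now confirm the hypotheses for two standard neurons. Both obey
$dV=F(V)\,dt+dX$ between spikes and have an absolute refractory period
$\tau_r>0$, which gives the bound in (H1). The first has a Lipschitz $F$ on a
finite interval between reset and threshold, and is reflected at the reset
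potential. Linear $F$ gives the leaky model. The second is the quadratic
integrate-and-fire (QIF) neuron, $F(V)=V^2+I$ with any real $I$, which fires at
$+\infty$ and restarts at $-\infty$. Order the states by spike count, then by
refractory age, then by voltage. In both models trajectories cannot cross when
the leading one has the larger current. Thus $n^{x,h}$ and $n^{x,h'}$ lie
between the counts for the currents $\min(h,h')$ and $\max(h,h')$. By
Eq.~(\ref{eq:cm}) the means of these two counts differ by at most
$C(1+t)\|h-h'\|$, which proves (H3$'$).

For the reflected neuron, consider an interval of length $\tau_r+3$. With a
fixed positive probability the integrated input stays close to a steeply
falling line. Then no trajectory fires after the first unit of time, all leave
the refractory period, and all coincide when the highest reaches the reset
potential. The merging time therefore has an exponential tail. Since the counts
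never differ by more than one, (H2) follows. A steeply rising input forces a
spike, so $r>0$.

For the QIF neuron put $\Phi(V)=V^3/3+IV$ and
\[
 Z(V)=2r\int_{-\infty}^Ve^{2\Phi(V')-2\Phi(V)}\,dV',
\]
where $r>0$ is fixed by $r\tau_r+\int Z=1$. Then $FZ+Z'/2=r$, and integration
by parts gives $Z=r/F+O(|V|^{-5})$ as $|V|\to\infty$. Define a coordinate
$\vartheta$ on the circle as $r$ times the refractory age, and as
$r\tau_r+\int_{-\infty}^VZ$ outside the refractory period. It\^o's formula
gives
\[
 d\vartheta=r\,dt+z(\vartheta)\,dW,
\]
with $z=Z(V)>0$ off the refractory arc and $z=0$ on it. The function $z$ is
$C^1$, because $dz/d\vartheta=Z'/Z\to0$ as $|V|\to\infty$. Spikes occur when
the lift of $\vartheta$ passes an integer, so $r$ is the firing rate. The
stationary density of $\vartheta$ is $1$ on the refractory arc and
$Z(-V)/Z(V)$ elsewhere, and hence is bounded.

To prove (H2) we use a fractional moment of the two-point motion, as is usual
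for stochastic flows \cite{bs}. The difference $U=\vartheta-\vartheta'\in[0,1]$
of two copies obeys $dU=U(1-U)\kappa\,dW$, where
\[
 \kappa=\frac{z(\vartheta'+U)-z(\vartheta')}{U(1-U)}
\]
extends continuously to $U=0,1$ as $\pm z'$. For $\Gamma=\sqrt{U(1-U)}$,
It\^o's formula gives
$\Gamma(t)=\Gamma(0)\,\mathcal E(t)\exp(-\frac18\int_0^t\kappa^2)$. Here
$\mathcal E$ is the exponential martingale of $\frac12\int(1-2U)\kappa\,dW$.
With positive probability $\vartheta'$ makes a full turn by time
$t_1=2\tau_r+2$. If $\kappa$ vanished throughout such a turn, $U$ would stay
constant, and $z$ would be constant or have a period in $(0,1)$. Both are
impossible, since the zeros of $z$ form a single proper arc. So the factor
multiplying $\Gamma(0)$ at time $t_1$ has mean less than one. By continuity and
compactness this holds uniformly in the initial point, and
$\E\Gamma(t)\le Ce^{-\gamma t}$. The martingale $U$ thus converges to some
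$B\in\{0,1\}$, with $\E(U(t)-B)^2=\E\Gamma(t)^2\le Ce^{-\gamma t}$. Now take
$\vartheta'$ stationary. The integer parts of $\vartheta(t)-B$ and
$\vartheta'(t)$ differ only if $\vartheta'(t)$ is within $|U(t)-B|$ of an
integer. As the density is bounded, this has probability at most
$Ce^{-\gamma t}$. Comparing any two trajectories with the stationary one proves
(H2).

Equation (\ref{eq:main}) separates two questions that the variance criterion
of Ref.~\cite{tf07} combines. The first is whether a difference between trials
sustains itself. Up to logarithmic factors this is decided by $Kg$, the
quantity behind the estimate of extra spikes per spike in Ref.~\cite{london}.
The second is how large the difference becomes, and this is decided by the
variance ratio $J^2$. A fraction $p$ of slipping neurons delivers a charge of
order $J\sqrt p$ to each target. A reliable neuron cannot retain that charge as
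a small phase shift, and so converts it into a whole spike with probability of
order $J\sqrt p$. The fixed point is $p\sim J^2$. Integer counts are essential
in the fourth step of Lemma 3. Random networks of smooth rate units do have a
stable phase at small $J$, however large $K$ is \cite{rate}.

It was suggested in Ref.~\cite{tf07} that spike times could hold information on
initial states for a long time near the critical coupling. Theorem 1(b) shows
that two trials remain distinguishable for an exponentially long time over a
wide range of couplings, with no tuning. This time scale cannot be improved in
general. Take the reflected neuron and a pulse of compact support. With
probability at least $e^{-C_2N}$, where $C_2$ depends on $K$ and $g$, all $N$
inputs fall steeply until every pulse has ended and every neuron has reached
the reset potential. The two trials then coincide. In the regime of Theorem
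1(b), their merging time is therefore $e^{\Theta(N)}$ with probability tending
to one.

Our results have several restrictions. They concern sparse networks with
independent inputs and $J\le J_0$, and say nothing about strong coupling or
dense connectivity. The proof uses the delay and the finite width of the
pulses, so it does not cover instantaneous delta pulses. It treats finite
perturbations and does not determine the sign of a Lyapunov exponent. Below the
transition we show that the mismatch is extremely small, but not that it
vanishes. The logarithmic factors are not optimized, and the theorems do not
conflict with reliable responses in small networks \cite{tf07,lin}. Finally,
although the hypotheses allow any number of internal variables, we have checked
them only for the two families above.

In conclusion, a neuron that satisfies (H1)--(H3) is reliable in isolation and
unreliable in a large sparse balanced network with delayed pulses, at every
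sufficiently small variance ratio, once it has enough inputs. For neurons with
Lipschitz response, whether super- or sub-threshold, the transition lies at
$g=K^{-1+o(1)}$. In the weak-coupling range above it, the mismatch between
trials equals the variance ratio up to logarithmic factors.

\end{document}
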